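# Minimax Optimality of Gaussian Process Integrated Likelihood Ratio Tests in Semiparametric Regression Models with Correlated Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a regression model with normal errors whose mean is affine in a fixed unknown function, restricted to a known ball of a Hilbert space. The remaining parameters may enter both the mean and the error covariance matrix. We study tests of one value of these parameters against another in which the function is integrated out against suitably chosen Gaussian processes. For every design and every pair of nonsingular covariance matrices, such tests attain the minimax error exponent, up to a universal additive constant in its square root. When the covariance matrices approach each other in relative operator norm, the tests attain the exact asymptotic minimax power for error probabilities below one half, also over convex sets of such matrices. Neither result requires a root-$n$ rate or a common eigenbasis, and both are expressed through the value of one convex program.

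*Keywords:* Integrated likelihood, Minimax test, Least favorable distribution, Correlated errors, Gaussian correlation inequality.

## 1. Introduction

Consider a regression model whose mean contains an unknown function $\gamma$, and let $\psi$ collect the regression coefficients and the parameters of the error covariance. He and Severini (2016) proposed removing $\gamma$ by integrating the likelihood against a Gaussian process, while still regarding $\gamma$ as fixed when the procedure is evaluated. Under high-level conditions they obtained asymptotic normality for linear regression coefficients. Their result for the covariance parameters concerns convergence to a pseudo-true value.

This leaves open whether the device loses information. The integrated likelihood belongs to a random effects model that is known to be false, and its Gaussian form is chosen for convenience. The question is most pressing for the parameters of the errors, because trend and correlation can imitate each other (Opsomer, Wang, and Yang, 2001).

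Here we answer the question for tests between two values of $\psi$, assuming normal errors and a known Hilbert ball for $\gamma$. Let $\varepsilon^*$ be the smallest worst-case error probability among all tests, and let $\varepsilon_{GP}$ be the smallest among Gaussian process integrated likelihood ratio tests. We define a number $D$ by a convex program and prove that
$$
e^{-(\sqrt D+C)^2}\le\varepsilon^*\le\varepsilon_{GP}\le e^{-D}
$$
in every such model, with $C$ a universal constant. If the two covariance matrices approach each other in relative operator norm and $D$ has a positive limit, then both $\varepsilon^*$ and $\varepsilon_{GP}$ equal $\Phi(-\sqrt{2D})+o(1)$, where $\Phi$ is the standard normal distribution function. The Gaussian processes that achieve this are determined by the hypotheses and the ball.

When the two covariance matrices are equal, the solution is classical: a linear test between the closest pair of means is minimax. See Burnashev (1979) and Goldenshluger, Juditsky, and Nemirovski (2015), and, for the related estimation theory, Donoho (1994) and Armstrong and Kolesár (2018). In diagonal sequence models, Gaussian priors are known to be asymptotically least favorable on ellipsoids (Pinsker, 1980; Ermakov, 1991; Ingster and Suslina, 2003). Wang et al. (2008) found rates for variance estimation with an unknown mean on a regular design.

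The closest work on unequal covariance matrices is that of Juditsky and Nemirovski (2016) and Cao et al. (2018). They construct quadratic tests by convex optimization and bound their errors, without a general guarantee of optimality. Our construction is of their type. Burnashev (2022) describes the sets of Gaussian alternatives to a simple null that have the same Stein exponent as a single alternative. To our knowledge, the matching lower bounds for arbitrary ellipsoids and covariance matrices are new, as is the identification of the optimal quadratic statistic as an integrated likelihood ratio.

Section 2 defines the model and the tests, and Section 3 lists models that are covered. The results are stated in Section 4 and illustrated in Section 5. Proofs are collected in the Appendix.

## 2. Review of the Gaussian Process Approach

### 2.1. The model

Let $\mathcal H$ be a real Hilbert space with closed unit ball $\Gamma$; any other radius can be absorbed in the norm. We observe
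$$
Y=a_\psi+A_\psi\gamma+\epsilon,\qquad \epsilon\sim N_n(0,\Omega_\psi),\qquad\gamma\in\Gamma, \tag{1}
$$
where $A_\psi:\mathcal H\to\mathbb R^n$ is linear. Label two values of $\psi$ by $i=0,1$, and write $P_{i,\gamma}$ and $p_i(y\mid\gamma)$ for the law and density of $Y$. A test $\varphi:\mathbb R^n\to[0,1]$ has error probabilities
$$
\alpha_0(\varphi)=\sup_{\gamma\in\Gamma}E_{0,\gamma}\varphi,\qquad \alpha_1(\varphi)=\sup_{\gamma\in\Gamma}E_{1,\gamma}(1-\varphi).
$$
Only the component of $\gamma$ orthogonal to $\ker A_0\cap\ker A_1$ matters, so we may take $\mathcal H$ to be finite-dimensional.

### 2.2. Integrated likelihood ratio tests

Call a Gaussian law $\nu$ on $\mathcal H$ *feasible* if $E_\nu\|\gamma\|^2\le1$. Its mean $m$ need not vanish, and its covariance operator $K$ may be singular. The integrated likelihood
$$
\bar L_i(\nu)=\int p_i(Y\mid\gamma)\,\nu(d\gamma)
$$
is the normal density with mean $a_i+A_im$ and covariance matrix $\Omega_i+A_iKA_i^*$.

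A *GP test* rejects when $\bar L_1(\nu_1)/\bar L_0(\nu_0)$ exceeds a constant, where $\nu_0$ and $\nu_1$ are feasible. The numbers $\varepsilon^*$ and $\varepsilon_{GP}$ are the infima of $\max(\alpha_0,\alpha_1)$ over all tests and over GP tests, respectively.

### 2.3. Relationship to mixed effects models

A GP test is a Neyman–Pearson test between two mixed effects models. This fact alone gives no bound for model (1). A small error on average over $\nu_i$ need not be small for each $\gamma$. In the other direction, a feasible law can put much of its mass outside $\Gamma$, so it cannot serve directly as a prior in a minimax lower bound. Enlarging $\Gamma$ would change the problem and lose the sharp constants.

## 3. Specific Semiparametric Regression Models

Take $\mathcal H$ to be a reproducing kernel Hilbert space, such as a Sobolev space of sufficient order. The four model classes of He and Severini (2016) then have the form (1), with $(A_\psi\gamma)_j$ equal to

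- $\gamma(z_j)$ in a partially linear model;
- a bounded linear functional of $\gamma$ in a model with indirect observations;
- $x_j\gamma(z_j)$ in a varying-coefficient model;
- $\beta_2^{x_j}\gamma(z_j+\beta_3x_j)$ in a shape-invariant model.

Continuous affine constraints on $\gamma$ are also covered. The constrained set is a ball in an affine subspace, and its center can be absorbed in $a_\psi$.

If both hypotheses contain the same unrestricted term $X\beta$, the Hunt–Stein theorem (Lehmann and Romano, 2005, Section 8.5) permits replacing $Y$ by its error contrasts without increasing either error probability. The integrated likelihoods then become restricted likelihoods.

## 4. Optimality Properties of the Tests

### 4.1. Basic approach

We measure how much the two hypotheses must be distorted before they produce the same data. A *coupling* $Q$ is a jointly Gaussian law for $(\gamma_0,Y,\gamma_1)$ with $E\|\gamma_i\|^2\le1$ for $i=0,1$. Its *costs* are the expected Kullback–Leibler divergences
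$$
\begin{aligned}
D_i(Q)&=E\,\mathrm{KL}\{Q(Y\in\cdot\mid\gamma_i)\,\|\,P_{i,\gamma_i}\}\\
&=\tfrac12\left\{E\|\Omega_i^{-1/2}(Y-a_i-A_i\gamma_i)\|^2-n+\log|\Omega_i|-\log|\Sigma_i|\right\},
\end{aligned}\tag{2}
$$
where $\Sigma_i=\mathrm{Cov}(Y\mid\gamma_i)$. Define
$$
D=\inf_Q\max\{D_0(Q),D_1(Q)\}. \tag{3}
$$
Without a nuisance function this is the Chernoff information; compare Blahut (1974). If $\Omega_0=\Omega_1$, then $8D$ is the squared Mahalanobis distance between the two sets of means.

Problem (3) is convex in the first and second moments of $Q$. The constraints and the first term of (2) are linear in these moments. The matrix $\Sigma_i$ is the smallest second-moment matrix of $Y-f(\gamma_i)$ over affine $f$, so it is concave in them. Finally, $\log|\cdot|$ is increasing and concave.

### 4.2. Regularity conditions

**Condition A** Model (1) holds, each $A_\psi$ is bounded, and each $\Omega_\psi$ is positive definite.

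This is all that the finite-sample results need. For the asymptotic result we consider a sequence of models, in which every ingredient may vary, and we allow unknown covariance parameters under each hypothesis. For matrices, $\|\cdot\|$ denotes the operator norm.

**Condition B** Under hypothesis $i$ the covariance matrix ranges over a nonempty compact convex set $\mathcal O_i$. For some sequence of positive definite matrices $\bar\Omega$,
$$
\sup_{\Omega\in\mathcal O_0\cup\mathcal O_1}\|\bar\Omega^{-1/2}\Omega\bar\Omega^{-1/2}-I\|\to0.
$$

Under Condition B, $\alpha_i$ includes a supremum over $\mathcal O_i$, and $D$ includes an infimum over $\mathcal O_0\times\mathcal O_1$.

The convergence may be arbitrarily slow, and the condition does not involve $a_i$ or $A_i$. It holds for two stationary error processes whose spectral densities have ratio tending uniformly to one. It also holds for one-sided hypotheses about a variance component, with all components confined to shrinking intervals around positive values.

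### 4.3. Main results

Theorem 4.1 compares GP tests with all tests in finite samples.

**Theorem 4.1** *There is a universal constant $C$ for which the following hold under Condition A.*

*(a) Let $b_0,b_1\ge0$. If some test has $\alpha_i\le\exp\{-b_i-C(1+\sqrt{b_0+b_1})\}$ for $i=0,1$, then some GP test has $\alpha_i\le e^{-b_i}$ for $i=0,1$.*

*(b) $\ e^{-(\sqrt D+C)^2}\le\varepsilon^*\le\varepsilon_{GP}\le e^{-D}$.*

Thus $\log\varepsilon_{GP}/\log\varepsilon^*\to1$ whenever $\varepsilon^*\to0$. Theorem 4.2 gives the exact answer at conventional significance levels.

**Theorem 4.2** *Assume Conditions A and B, and suppose that $8D\to\Delta^2$ with $0\le\Delta<\infty$.*

*(a) For any real $z$, every sequence of tests with $\limsup\alpha_0\le\Phi(-z)$ has $\liminf\alpha_1\ge\Phi(z-\Delta)$.*

*(b) If $0<z<\Delta$, there are GP tests, each built from one pair in $\mathcal O_0\times\mathcal O_1$, with $\limsup\alpha_0\le\Phi(-z)$ and $\alpha_1\to\Phi(z-\Delta)$.*

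The first corollary says exactly when two error covariances can be told apart in the presence of an unknown function.

**Corollary 4.3** *Assume Condition A and $a_0=a_1$. For covariance operators $K_i$ put $V_i=\Omega_i+A_iK_iA_i^*$, and let*
$$
B=\min_{\mathrm{tr}K_0\le1,\ \mathrm{tr}K_1\le1}\left\{\tfrac12\log\left|\tfrac12(V_0+V_1)\right|-\tfrac14\log|V_0|-\tfrac14\log|V_1|\right\}.
$$
*Then $B\le D\le4B$. Hence, along any sequence of such models, $\varepsilon^*\to0$ if and only if $B\to\infty$.*

Here $e^{-B}$ is the largest Hellinger affinity between the two mixed effects models. Uniformly consistent tests for fixed functions therefore exist precisely when these mixed models become mutually singular for all feasible centered processes.

The second corollary concerns a real parameter $\tau(\psi)$, with $\psi$ in an arbitrary set $\Psi$. Following Donoho and Liu (1991), define the modulus
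$$
\omega(t)=\sup\{|\tau(\psi)-\tau(\psi')|:D(\psi,\psi')\le t\}.
$$

**Corollary 4.4** *Assume Condition A and let $0<\alpha<1$.*

*(a) If a confidence interval for $\tau$ has coverage at least $1-\alpha$ on $\Psi\times\Gamma$ and length at most $w$, then $w\ge\omega(t)$ whenever $(\sqrt t+C)^2<\log(1/\alpha)$.*

*(b) Let $\Psi_0\subset\Psi$ have $k$ points. Suppose that each $\psi$ has a $\psi'\in\Psi_0$ with $|\tau(\psi)-\tau(\psi')|\le\eta$ and $P_{\psi,\gamma}(\mathcal E)\le2P_{\psi',\gamma}(\mathcal E)+\alpha/2$ for all events $\mathcal E$ and all $\gamma\in\Gamma$. Then GP tests yield an interval with coverage at least $1-\alpha$ and length at most $\omega\{\log(4k/\alpha)\}+2\eta$.*

## 5. Examples

### 5.1. Example 1: The error variance for an arbitrary design

Let $a_i=0$, $A_i=A$, $\Omega_0=I$ and $\Omega_1=(1+\delta)I$, with $\delta\downarrow0$. Rotate so that the kernel matrix $AA^*$ is diagonal, with entries $\lambda_j$, assumed positive. Put
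$$
r_j=\min(\delta,x/\lambda_j),
$$
where $x\ge0$ is the smallest number with $\sum(\delta-r_j)/\lambda_j\le1$. We claim that
$$
8D=\{1+O(\delta)\}\,\tfrac12\sum r_j^2. \tag{4}
$$

For the upper bound, take $\gamma_1=0$ and give $g=A\gamma_0$ independent $N(0,\delta-r_j)$ coordinates. Given $g$, let the $Y_j$ be independent $N(g_j,1+r_j/2)$. Both costs are $\{1+O(\delta)\}\sum r_j^2/16$.

For the lower bound, apply Lemma A.2(i) with $s=1/2$ and $T=\sum h_jy_j^2$, where $h_j=r_j/(2+r_j)$. On $\Gamma$ we have $\sum r_jg_j^2\le x=\sum r_j(\delta-r_j)$. Therefore
$$
2D\ge\tfrac12\sum\log\{(1-h_j)(1+(1+\delta)h_j)\}-\tfrac14\sum r_j(\delta-r_j)=\{1+O(\delta)\}\sum r_j^2/8.
$$

By (4), the data are worth $\sum(r_j/\delta)^2$ observations with known mean. This is the minimax counterpart of a degrees-of-freedom adjustment for $\gamma$.

For instance, let $\lambda_j=R^2nj^{-1/2}$, which corresponds to smoothness $1/4$, and let $\delta=c/\sqrt n$. Then $\Delta^2=\frac12\int_0^1\min(c^2,y^2u)\,du$, where $y\ge0$ is the smallest number with $\int_0^1\sqrt u\,(c-y\sqrt u)_+\,du\le R^2$. No test has nontrivial limiting minimax power if $c\le3R^2/2$.

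### 5.2. Example 2: Correlation within pairs

Observe $m$ independent pairs $(Y_{j1},Y_{j2})=(g_j+\epsilon_{j1},\epsilon_{j2})$, with unit error variances and $\sum g_j^2\le R^2$. We test correlation $0$ against correlation $\rho\downarrow0$. Here $AA^*$ and $\Omega_1$ do not commute. Suppose that $m^2\rho^2/(m+R^2)\to\Delta^2\in(0,\infty)$.

Put $k=R^2/m$ and $\theta=\rho/\{2(1+k)\}$. To build a coupling, take $g_j\sim N(0,k)$ and leave the law of $Y_{j1}$ given $g_j$ unchanged. Draw $Y_{j2}$ from
$$
N(\theta Y_{j1},1)\qquad\text{or}\qquad N(\rho\epsilon_{j1}-\theta Y_{j1},\ 1-\rho^2+2\rho\theta)
$$
under hypothesis 0 or 1, respectively. Both choices give the same law for $Y$, and both costs are $\{1+o(1)\}m\theta^2(1+k)/2$. Hence $\limsup8D\le\Delta^2$.

The test rejecting when $\sum Y_{j1}Y_{j2}>m\rho/2$ has errors at most $\Phi(-\Delta/2)+o(1)$. Theorem 4.2(a) then gives $8D\to\Delta^2$. In Example 1 the process imitates the change in the errors, whereas here it is the same under both hypotheses and masks the change.

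### 5.3. Example 3: A ball that is not a Hilbert ball

The results do not extend to arbitrary convex classes. Let $Y=\gamma+\epsilon$ with $\sum|\gamma_j|\le\sqrt n$, $\Omega_0=I$ and $\Omega_1=2I$. The statistic $\sum|Y_j|/n$ gives a uniformly consistent test.

However, for any quadratic $T$, the mean $E_{1,0}T$ is the average of $E_{0,\gamma}T$ over the $2n$ vertices of the class. So for any threshold $t$, either $E_{1,0}T\le t$ or $E_{0,\gamma}T>t$ at some vertex. By Lemma A.1(i), every test rejecting when $T>t$ has an error probability of at least $1/60$. This includes every Gaussian process integrated likelihood ratio test.

## 6. Discussion

For the testing problems considered here, a mixed effects likelihood gives minimax inference in the presence of a fixed unknown function. The process that should be used is found by convex optimization, and it depends on the alternative as well as on the smoothness of the function.

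The results have limits. They assume normal errors and a known ball, and they make no claim about a stationary covariance function fitted by restricted maximum likelihood. The value of $C$ given by the proof is large, so Theorem 4.1 is informative only for very small error probabilities. Theorem 4.2 treats covariance nuisance parameters only locally and over convex sets. For general parameter sets, Corollary 4.4 pays a term $\log k$ inside the modulus.

## Appendix: Technical Details

Throughout, $\xi,\zeta,\zeta'$ are standard normal vectors, $\|\cdot\|_F$ is the Frobenius norm, and "quadratic" means a polynomial of degree at most two. We use the following published facts.

**(F1)** If $F$ is quadratic and $f=\max_\Gamma F$, there is $\lambda\ge0$ with $F(\gamma)\le f+\lambda(\|\gamma\|^2-1)$ for all $\gamma$ (the S-lemma; Pólik and Terlaky, 2007).

**(F2)** Under a centered Gaussian law, the probability of an intersection of closed, convex, origin-symmetric sets is at least the product of their probabilities (Royen, 2014).

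**(F3)** A nonzero quadratic $X$ in $\xi$ satisfies $P\{|X|\le u(EX^2)^{1/2}\}\le C'\sqrt u$, with $C'$ universal (Carbery and Wright, 2001).

**(F4)** Positive semidefinite matrices satisfy $\|M^{1/2}-N^{1/2}\|\le\|M-N\|^{1/2}$ (Bhatia, 1997, Theorem X.1.1).

### Lemma A.1

*Let $X$ be quadratic in $\xi$, so that after a rotation $X-EX=\sum\{c_j(\xi_j^2-1)+l_j\xi_j\}$. Put $v=\mathrm{Var}X$ and $c^*=\max|c_j|$.*

*(i) $P(X\le EX)\ge1/60$.*

*(ii) $Ee^X$ is finite exactly when all $c_j<1/2$, and then*
$$
\log Ee^X-EX=\sum\left\{-c_j-\tfrac12\log(1-2c_j)+\frac{l_j^2}{2(1-2c_j)}\right\}. \tag{A1}
$$
*This equals $\{1/2+o(1)\}v$ as $c^*\to0$. It is at least a fixed positive multiple of $v$ when $c^*$ is bounded.*

*(iii) If $c^*/\sqrt v\to0$, then $(X-EX)/\sqrt v$ is asymptotically standard normal.*

*Proof.* We use the fourth-moment method, as in He et al. (2008). Take $EX=0$ and $v>0$. The fourth cumulant is $48\sum(c_j^4+c_j^2l_j^2)\le12v^2$, so $EX^4\le15v^2$. Hölder's inequality gives $E|X|\ge\sqrt{v/15}$, while $E|X|=2EX_-\le2\{vP(X<0)\}^{1/2}$. This proves (i).

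Direct integration gives (A1), and the other claims in (ii) follow term by term from $v=\sum(2c_j^2+l_j^2)$. Applying (ii) to $tX/\sqrt v$ gives (iii). $\square$

For $0<s<1$ put $(s_0,s_1)=(s,s-1)$ and $(w_0,w_1)=(1-s,s)$. Thus $s_0-s_1=1$ and $w_0s_0+w_1s_1=0$. For $T(y)=\frac12y^THy+h^Ty$ with $H$ symmetric, define
$$
F_i(\gamma)=\log E_{i,\gamma}e^{s_iT},\qquad f_i=\max_\Gamma F_i,\qquad G_s(T)=w_0f_0+w_1f_1.
$$

### Lemma A.2

*(i) For every coupling $Q$ and every $T$, $\ w_0D_0(Q)+w_1D_1(Q)\ge-G_s(T)$.*

*(ii) $G_s$ has a unique minimizer $T_s$, which is continuous in $(\Omega_0,\Omega_1)$. Write $d_s=-G_s(T_s)$.*

*(iii) For $T=T_s$ there is a coupling $Q_s$ under which $Y$ given $\gamma_i$ has density $p_i(y\mid\gamma_i)\exp\{s_iT(y)-F_i(\gamma_i)\}$. It attains equality in (i), and $F_i$ is convex on the support of $\gamma_i$.*

*(iv) For some feasible $\nu_0,\nu_1$, $T_s$ equals $\log\{\bar L_1(\nu_1)/\bar L_0(\nu_0)\}$ up to an additive constant.*

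*(v) If $w_0b_0+w_1b_1\le d_s$, there is a $t$ such that*
$$
\log E_{i,\gamma}e^{s_i(T_s-t)}\le-b_i\qquad(\gamma\in\Gamma,\ i=0,1). \tag{A2}
$$

*Proof.* $G_s(T)$ is finite exactly when both matrices $\Omega_i^{-1}-s_iH$ are positive definite. In that case $F_i$ is quadratic in $\gamma$. The variational inequality for the divergence, followed by (F1), gives
$$
D_i(Q)\ge s_iET(Y)-EF_i(\gamma_i)\ge s_iET(Y)-f_i.
$$
This proves (i).

On its open convex domain, $G_s$ is continuous and strictly convex, and $H$ is bounded. For $h\ne0$, bound $F_0(0)$ and $F_1(0)$ from below by the variational inequality, using the laws $N(a_1+h/\|h\|,\Omega_0)$ and $N(a_1,\Omega_1)$. This gives $G_s(T)\ge s(1-s)\|h\|-\text{const}$. For bounded $h$, each $F_i(0)$ is bounded below, and by Fatou's lemma it diverges as $\Omega_i^{-1}-s_iH$ approaches a singular matrix. Thus $\{G_s\le0\}$, which contains $T=0$, is compact. These bounds are locally uniform in $(\Omega_0,\Omega_1)$ and $G_s$ is jointly continuous, so (ii) follows.

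The subdifferential of a maximum of smooth convex functions over a compact set is the convex hull of the active gradients. Hence at $T=T_s$ there are finitely supported laws $\rho_i$ on the maximizers of $F_i$ in $\Gamma$ such that
$$
\int E_{i,\gamma}\{U(Y)e^{s_iT(Y)-F_i(\gamma)}\}\,\rho_i(d\gamma)
$$
is the same for $i=0,1$, for every quadratic $U$. The integrand is quadratic in $\gamma$. We may therefore replace $\rho_i$ by the Gaussian law $\pi_i$ with the same first two moments. This law is feasible, and $E_{\pi_i}F_i=f_i$.

The two resulting laws of $Y$ are Gaussian with the same first two moments. They thus have a common density
$$
g(y)=e^{s_iT(y)}\int p_i(y\mid\gamma)e^{-F_i(\gamma)}\pi_i(d\gamma),\qquad i=0,1. \tag{A3}
$$
Making $\gamma_0$ and $\gamma_1$ conditionally independent given $Y$ defines $Q_s$. Its costs are $s_iE_gT-f_i$, so equality holds in (i).

By (F1), the function $f_i+\lambda_i(\|\gamma\|^2-1)-F_i(\gamma)$ is nonnegative for some $\lambda_i\ge0$. Its $\pi_i$-mean is at most zero, so it vanishes on the support of $\pi_i$. This proves (iii).

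It also shows that $\nu_i\propto e^{-F_i}\pi_i\propto e^{-\lambda_i\|\gamma\|^2}\pi_i$ is a proper Gaussian law. It is feasible, because a weight that is nonincreasing in $\|\gamma\|^2$ cannot increase the mean of $\|\gamma\|^2$. By (A3), $\bar L_i(\nu_i)\propto ge^{-s_iT}$, which gives (iv).

For (v), choose $t$ with $f_0-s_0t=-b_0$ and use $\sum w_i(f_i-s_it)=-d_s$. $\square$

### Lemma A.3

*There is a universal $C$ such that, if a coupling has costs $D_i\le b_i$, then every test has $\alpha_i>\exp\{-b_i-C(1+\sqrt{b_0+b_1})\}$ for at least one $i$.*

*Proof.* Write $\gamma_i=m_i+u_i$ with $m_i=E\gamma_i$, and put $\ell_i=\langle m_i,u_i\rangle$. Then
$$
\ell_i\le0\ \text{ and }\ \|u_i\|^2\le E\|u_i\|^2\quad\Longrightarrow\quad\gamma_i\in\Gamma. \tag{A4}
$$

*Step 1: controlling the correlation of $\ell_0$ and $\ell_1$.* Suppose that neither $\ell_i$ vanishes identically. Let $\tilde\ell_i$ be their standardized versions and $r$ their correlation. Put $W=\tilde\ell_0+\sqrt{1-r^2}\,Z$, with $Z$ an independent standard normal variable, and condition the coupling on $W=0$.

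Means are unchanged and covariance matrices decrease. The result is therefore a coupling, and the first term of (2) does not increase. If $r^2=1$, then $W$ is a function of either $\gamma_i$, so the $\Sigma_i$ are unchanged and both $\ell_i$ become zero.

If $r^2<1$, then $-\frac12\log|\Sigma_i|$ increases by the conditional mutual information
$$
I(Y;W\mid\gamma_i)=\tfrac12\log\frac{\mathrm{Var}(W\mid\gamma_i)}{\mathrm{Var}(W\mid\gamma_i,Y)}\le\tfrac12\log\frac{2(1-r^2)}{1-r^2}<1.
$$
After conditioning, $\tilde\ell_0$ has variance at most $1-r^2$. The residual $\tilde\ell_1-r\tilde\ell_0$ remains independent of $\tilde\ell_0$, with variance $1-r^2$. So the new squared correlation is at most $1/2$.

In all cases we now have a coupling with $D_i\le b_i+1$ under which the cone $\{\ell_0\le0,\ell_1\le0\}$ has probability at least $1/8$.

*Step 2: the log-likelihood ratios.* Write the coupling as an affine function of $\xi$, of dimension at least five. Let $q_i$ be the conditional density of $Y$ given $\gamma_i$, and put $\Lambda_i=\log\{q_i(Y\mid\gamma_i)/p_i(Y\mid\gamma_i)\}$. This is quadratic in $\xi$, with $E\Lambda_i=D_i$ and $Ee^{-\Lambda_i}=1$.

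For $X=-\Lambda_i$, the nonnegative terms in (A1) therefore sum to $D_i$. The function $-c-\frac12\log(1-2c)$ is at least $c^2$ for $0\le c<1/2$, and at least $|c|/2-1/4$ for $c<0$. Hence
$$
\sum_{c_j>0}c_j^2\le D_i,\qquad 1-2c_j\le4D_i+2,\qquad \sum l_j^2\le9(1+D_i)^2.
$$
Separating the two signs of the $c_j$, we can write
$$
\Lambda_i=D_i+L_i+(\xi^TS_i^+\xi-\mathrm{tr}S_i^+)+X_i,\qquad X_i=\mathrm{tr}S_i^--\xi^TS_i^-\xi.
$$
Here $S_i^\pm$ are positive semidefinite, $\|S_i^-\|\le1/2$ and $\|S_i^-\|_F^2\le D_i$. The term $L_i$ is linear, with standard deviation at most $3(1+D_i)$.

*Step 3: a favorable event.* Let $\mathcal K$ be the event that $\|u_i\|^2\le E\|u_i\|^2$ and $\xi^TS_i^+\xi\le\mathrm{tr}S_i^+$ for both $i$. By (F2) and Lemma A.1(i), $Q(\mathcal K)\ge p$, where $p=60^{-4}$.

Let $\xi'$ be the projection of $\xi$ onto a four-dimensional subspace containing the coefficient vectors of $\ell_0,\ell_1,L_0,L_1$. The function $x\mapsto Q(\mathcal K\mid\xi'=x)$ is even, and it is log-concave as a marginal of a log-concave function (Prékopa, 1973). The set where it is at least $p/2$ is thus symmetric and convex, with Gaussian measure at least $p/2$. This set contains the ball of radius $p/2$, since otherwise it would lie in a slab of smaller measure.

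Given $\xi'=x$ in this ball, $X_i$ has mean at most $2$ and variance at most $2D_i+1$. By Chebyshev's inequality, with conditional probability at least $p/4$, the event $\mathcal K$ occurs and
$$
X_i\le2+\{8(2D_i+1)/p\}^{1/2},\qquad i=0,1.
$$

Let $\mathcal E$ be this event, with the further requirements that $\ell_0,\ell_1\le0$ and $\|\xi'\|\le p/\{6(1+D_0+D_1)\}$. The length and direction of $\xi'$ are independent, so Step 1 gives $Q(\mathcal E)\ge c(1+D_0+D_1)^{-4}$. On $\mathcal E$ we have $|L_i|\le1$, and $\gamma_i\in\Gamma$ by (A4). Consequently $\Lambda_i\le t_i$ on $\mathcal E$, where $t_i=D_i+C'(1+\sqrt{D_i})$. The constants $c$ and $C'$ are universal.

*Step 4: change of measure.* For any test,
$$
E_Q(\varphi1_{\mathcal E})\le e^{t_0}E_Q\big(\varphi\,1\{\gamma_0\in\Gamma\}e^{-\Lambda_0}\big)\le e^{t_0}\alpha_0.
$$
In the same way, $E_Q\{(1-\varphi)1_{\mathcal E}\}\le e^{t_1}\alpha_1$. Thus $e^{t_0}\alpha_0+e^{t_1}\alpha_1\ge Q(\mathcal E)$, and the lemma follows. $\square$

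### Proof of Theorem 4.1

Let $\mathcal D$ be the closure of the set of $(x_0,x_1)$ for which some coupling has $D_i\le x_i$ for both $i$. By Section 4.1 it is convex. It lies in the nonnegative quadrant and is closed under increasing either coordinate.

If $(b_0,b_1)\notin\mathcal D$, strict separation gives $s\in[0,1]$ with
$$
w_0b_0+w_1b_1<\inf_{\mathcal D}(w_0x_0+w_1x_1).
$$
Since $x_i\ge0$ on $\mathcal D$, an endpoint value of $s$ can be moved slightly into $(0,1)$. The right side is then $d_s$. By Lemma A.2(iv), (A2) and Markov's inequality, rejecting when $T_s>t$ is a GP test with $\alpha_i\le e^{-b_i}$.

If $(b_0,b_1)\in\mathcal D$, Lemma A.3 applies with $b_i+1$ in place of $b_i$. After enlarging $C$, no test satisfies the premise of (a). This proves (a).

For (b), apply the first case to $b_0=b_1<D$, and Lemma A.3 to $b_0=b_1=D+1$, enlarging $C$ once more. $\square$

In the next two lemmas $s$ is fixed, and we consider a sequence of pairs of hypotheses with $\|\Omega_i-I\|\to0$ and $d_s$ bounded. Let $H$ and $h$ be the coefficients of $T_s$. Under $Q_s$, put $\eta_i=E(Y\mid\gamma_i)$ and $N_i=\mathrm{Cov}(\eta_i)$.

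### Lemma A.4

*The norms $\|H\|$, $\|\Sigma_i-I\|$, $\|N_1-N_0\|$ and $\|HN_i^{1/2}\|$ tend to zero.*

*Proof.* Put $\mu_i=a_i+A_i\gamma_i$. Completing the square in Lemma A.2(iii) gives
$$
\Sigma_i=(\Omega_i^{-1}-s_iH)^{-1},\qquad \eta_i-\mu_i=s_i\Omega_i(H\eta_i+h).
$$
The conditional divergence in (2) is therefore
$$
\tfrac12s_i^2\|\Omega_i^{1/2}(H\eta_i+h)\|^2+\mathrm{KL}\{N(0,\Sigma_i)\,\|\,N(0,\Omega_i)\}. \tag{A5}
$$
The costs are bounded, so the eigenvalues of $\Sigma_i$ stay in a compact subset of $(0,\infty)$. Hence $H$ is bounded and $\Sigma_i=(I-s_iH)^{-1}+o(1)$ in operator norm. Because $N_i+\Sigma_i=\mathrm{Cov}(Y)$ for both $i$,
$$
M:=N_1-N_0=\Sigma_0-\Sigma_1=\kappa(H)+o(1),\qquad \kappa(\theta)=\frac{\theta}{(1-s_0\theta)(1-s_1\theta)}.
$$
Eventually $\kappa(\theta)/\theta$ is bounded below by a positive constant on the spectrum of $H$.

The gradient of $F_i$ with respect to $\mu_i$ is $s_i(H\eta_i+h)$, and $d\mu_i=(I-s_i\Omega_iH)\,d\eta_i$. Thus the Hessian of $F_i$ with respect to $\eta_i$ is $s_iH-s_i^2H\Omega_iH$. By the convexity in Lemma A.2(iii), this matrix is nonnegative on the range of $N_i$.

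For any vector $v$, evaluate this Hessian at $N_iv$, divide by $|s_i|$, and add over $i$. With $N=N_0+N_1$ and some $c>0$ depending only on $s$, we obtain
$$
c\|HNv\|^2\le v^TN_0HN_0v-v^TN_1HN_1v=-(Mv)^THNv. \tag{A6}
$$

Let $v$ be a unit eigenvector of $H$ whose eigenvalue satisfies $|\theta|=\|H\|$. Write $Mv=\kappa(\theta)v+e$, where $\|e\|\to0$. Then (A6) gives
$$
\theta\kappa(\theta)\,v^TNv\le\|e\|\,\|HNv\|-c\|HNv\|^2\le\|e\|^2/(4c).
$$
Also $v^TNv\ge|v^TMv|\ge|\kappa(\theta)|-\|e\|$. Together these force $\theta\to0$. Hence $\|H\|$, $\|\Sigma_i-I\|$ and $\|M\|$ tend to zero.

Finally, (A6) gives $\|HN\|\le\|M\|/c$, so $\|HN_i^{1/2}\|^2\le\|HNH\|\to0$. $\square$

### Lemma A.5

*Suppose also that $\{2D_i(Q_s)\}^{1/2}\to x_i$. If a sequence of tests has $\limsup\alpha_i\le\Phi(-z_i)$ for $i=0,1$, then $z_0+z_1\le x_0+x_1$.*

*Proof. Step 1: priors supported on $\Gamma$.* Let $\bar y=EY$. For $\xi\in\mathbb R^n$ define
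$$
\gamma_i(\xi)=E(\gamma_i\mid\eta_i=\bar y+N_i^{1/2}\xi)=m_i+J_i\xi.
$$
Then $\|m_i\|^2+\|J_i\|_F^2\le1$. Since $\eta_i$ and $\mu_i$ determine each other, tilting $P_{i,\gamma_i(\xi)}$ by $e^{s_iT_s}$ gives the law $N(\bar y+N_i^{1/2}\xi,\Sigma_i)$.

Let $\Pi$ project onto the orthogonal complement of $J_0^Tm_0$ and $J_1^Tm_1$, and let
$$
\mathcal E=\{\xi:\|J_i\Pi\xi\|^2\le\|J_i\Pi\|_F^2,\ i=0,1\}.
$$
By (F2) and Lemma A.1(i), $P(\mathcal E)\ge60^{-2}$. On $\mathcal E$, both $\gamma_0(\Pi\xi)$ and $\gamma_1(\Pi\xi)$ lie in $\Gamma$.

Put $R_i=N_i^{1/2}\Pi$ and $Q_{i,\xi}=N(\bar y+R_i\xi,\Sigma_i)$. Let $\bar Q_i$ be the mixture of the $Q_{i,\xi}$ over the law of $\xi$ given $\mathcal E$. The same event is used for both hypotheses.

*Step 2: $\bar Q_0$ and $\bar Q_1$ merge in total variation.* Without the conditioning, the mixtures are normal, with densities $g_i$, mean $\bar y$ and covariance matrices
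$$
V_i=\Sigma_i+R_iR_i^T=\mathrm{Cov}(Y)-N_i^{1/2}(I-\Pi)N_i^{1/2}.
$$
So $V_1-V_0$ has rank at most four. By (F4) and Lemma A.4, $\|R_1-R_0\|\to0$ and $\|\Sigma_i-I\|\to0$. Since $(x^TV_ix)^{1/2}$ is the length of the vector $(\Sigma_i^{1/2}x,R_i^Tx)$, it follows that $\|V_0^{-1/2}V_1V_0^{-1/2}-I\|\to0$. With the rank bound, this gives $\int|g_1-g_0|\to0$.

The density of $\bar Q_i$ is $g_ik_i/P(\mathcal E)$, where $k_i(y)$ is the posterior probability of $\mathcal E$ in the $i$th unconditioned mixture. It remains to prove that $\int g_0|k_1-k_0|\to0$.

Take independent $\zeta,\zeta'$, put $Y=\bar y+V_0^{1/2}\zeta$, and define
$$
\xi^{(i)}=R_i^TV_i^{-1}V_0^{1/2}\zeta+(I-R_i^TV_i^{-1}R_i)^{1/2}\zeta'.
$$
Then $k_i(Y)=P(\xi^{(i)}\in\mathcal E\mid Y)$, and $\xi^{(0)}$ is standard normal. We have $\|V_i^{-1/2}R_i\|\le1$. The preceding bounds and (F4) therefore show that the coefficient matrices of $\xi^{(0)}$ and $\xi^{(1)}$ differ by $o(1)$ in operator norm. Moreover,
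$$
\mathrm{Cov}(\xi^{(1)})-I=R_1^TV_1^{-1}(V_0-V_1)V_1^{-1}R_1
$$
has rank at most four and norm $o(1)$.

Thus, uniformly over symmetric $S\ne0$, the difference $\xi^{(1)T}S\xi^{(1)}-\xi^{(0)T}S\xi^{(0)}$ has mean and standard deviation $o(\|S\|_F)$. By (F3), the two variables $\xi^{(i)T}S\xi^{(i)}-\mathrm{tr}S$ have the same sign with probability tending to one. This is the noise-stability argument for polynomial thresholds; compare Diakonikolas et al. (2010).

Apply this to each nonvacuous constraint defining $\mathcal E$. We get
$$
\int g_0|k_1-k_0|\le P\{1_{\mathcal E}(\xi^{(0)})\ne1_{\mathcal E}(\xi^{(1)})\}\to0.
$$

*Step 3: comparison for fixed $\xi$.* Let $\delta_i(\xi)=\mathrm{KL}(Q_{i,\xi}\,\|\,P_{i,\gamma_i(\Pi\xi)})$. This is (A5) with $\eta_i=\bar y+R_i\xi$, so its mean is at most $D_i(Q_s)$. By the Gaussian Poincaré inequality and Lemma A.4, its variance is $O(\|HR_i\|^2)=o(1)$. Hence $\delta_i(\xi)\le x_i^2/2+o(1)$ with probability tending to one. The same holds conditionally on $\mathcal E$, because $P(\mathcal E)\ge60^{-2}$.

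Take any sequence of such points in $\mathcal E$, and pass to a subsequence with $\delta_i(\xi)\to x^2/2$, where $0\le x\le x_i$. Under $Q_{i,\xi}$, the log-likelihood ratio $\Lambda$ of these two laws is quadratic with $c^*\to0$, and $Ee^{-\Lambda}=1$. By Lemma A.1 it converges in law to $N(x^2/2,x^2)$.

Put $\varphi_0=\varphi$ and $\varphi_1=1-\varphi$. For every real $t$,
$$
Q_{i,\xi}\varphi_i\le e^t\alpha_i+E(1-e^{t-\Lambda})_+.
$$
Taking limits with $t=xz_i-x^2/2$ gives $\limsup Q_{i,\xi}\varphi_i\le\Phi(x-z_i)\le\Phi(x_i-z_i)$.

Averaging over $\mathcal E$ and using Step 2,
$$
1=\lim(\bar Q_0\varphi_0+\bar Q_1\varphi_1)\le\Phi(x_0-z_0)+\Phi(x_1-z_1).
$$
This is equivalent to $z_0+z_1\le x_0+x_1$. $\square$

### Proof of Theorem 4.2

A linear transformation of $Y$ makes $\bar\Omega=I$. It suffices to argue along subsequences on which the scalar quantities below converge.

*Single pairs.* First let each $\mathcal O_i$ be a single matrix. Since $d_s\le D\le\max_iD_i(Q_s)$, the sequence $D$ is bounded if and only if $d_s$ is, for any fixed $s$. Put
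$$
\Delta_s=\lim\left\{\frac{2d_s}{s(1-s)}\right\}^{1/2},\qquad b_i=\frac{s_i^2d_s}{s(1-s)}.
$$
Then $\sum w_ib_i=d_s$, so (A2) holds for some $t$.

Suppose that $\Delta_s>0$. Under $P_{i,\gamma}$, let $X=s_i(T_s-t)$ and $v=\mathrm{Var}X$. By Lemmas A.4 and A.1(ii), uniformly in $\gamma\in\Gamma$,
$$
EX\le-b_i-\{1/2+o(1)\}v. \tag{A7}
$$
If $v\to0$, Chebyshev's inequality gives $P(X\ge0)\to0$. If $v$ is bounded away from zero, use Lemma A.1(iii) and the inequality $(b+v/2)/\sqrt v\ge\sqrt{2b}$. In either case the GP test rejecting when $T_s>t$ satisfies
$$
\limsup\alpha_i\le\Phi(-|s_i|\Delta_s),\qquad i=0,1. \tag{A8}
$$

Apply Lemma A.5, with any $s'$ in place of $s$, to this test. With the Cauchy–Schwarz inequality, it gives
$$
\Delta_s\le x_0(s')+x_1(s')\le\Delta_{s'}.
$$
This also holds when $\Delta_s=0$. Hence $\Delta_s$ does not depend on $s$. Equality in the Cauchy–Schwarz inequality at $s'=1/2$ forces $x_0=x_1=\Delta_{1/2}/2$. Since $d_{1/2}\le D\le\max_iD_i(Q_{1/2})$, we conclude that $\Delta_s=\Delta$.

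Lemma A.5 now gives (a), and (A8) with $s=z/\Delta$ gives (b).

*Convex sets.* Part (a) follows by restricting to pairs whose value of $D$ is within $o(1)$ of the infimum.

For (b), take $s=z/\Delta$. Let $H=H(\Omega_0,\Omega_1)$ be the matrix of $T_s$, and let $\mathcal P_i$ be the Frobenius projection onto $\mathcal O_i$. By Lemma A.2(ii), the map
$$
(\Omega_0,\Omega_1)\mapsto\big(\mathcal P_0(\Omega_0+H),\ \mathcal P_1(\Omega_1-H)\big)
$$
is continuous, so it has a fixed point by Brouwer's theorem. At that pair, $s_i\,\mathrm{tr}\{H(\Omega-\Omega_i)\}\le0$ for all $\Omega\in\mathcal O_i$.

Use the test constructed above for this pair. Replacing $\Omega_i$ by any $\Omega\in\mathcal O_i$ does not increase $EX$. It changes
$$
v=s_i^2\left\{\tfrac12\mathrm{tr}(H\Omega H\Omega)+\|\Omega^{1/2}(H\mu+h)\|^2\right\},\qquad\mu=a_i+A_i\gamma,
$$
only by a factor $1+o(1)$, uniformly in $\gamma$ and $\Omega$.

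If $d_s$ stays bounded for this pair, then (A7) and (A8) therefore hold over all of $\mathcal O_i$. Moreover $\Delta_s\ge\Delta$, by the single-pair result and the definition of $D$ as an infimum.

If $d_s\to\infty$, then $\|H\|$ is still bounded, because both matrices $\Omega_i^{-1}-s_iH$ are positive definite. Lemma A.1(ii) gives $EX\le-b_i-cv$ for some $c>0$, and Chebyshev's inequality shows that both errors tend to zero.

In either case the upper bounds in (b) hold, and (a) supplies the matching lower bound on $\alpha_1$. $\square$

### Proof of Corollary 4.3

Take $a_0=a_1=0$. Centering a coupling preserves feasibility and does not increase its costs. For a centered coupling, let $K_i=\mathrm{Cov}(\gamma_i)$ and let $g$ be the law of $Y$. Convexity of the divergence gives $D_i\ge\mathrm{KL}\{g\,\|\,N(0,V_i)\}$. By Jensen's inequality, the average of these two divergences is at least minus the logarithm of the Hellinger affinity of $N(0,V_0)$ and $N(0,V_1)$. Hence $D\ge B$.

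Conversely, let $K_0,K_1$ attain $B$, and choose coordinates in which $V_0$ and $V_1$ are both diagonal. Let $V$ be their entrywise minimum. Draw $Y\sim N(0,V)$, and draw $\gamma_i$ from its posterior given $Y$ in the $i$th mixed model. Then $\mathrm{Cov}(\gamma_i)\preceq K_i$, so this is a coupling.

Let $x_j\le1$ be the ratio of the smaller to the larger $j$th variance. The chain rule for the divergence gives
$$
D_i\le\mathrm{KL}\{N(0,V)\,\|\,N(0,V_i)\}\le\tfrac12\sum(x_j-1-\log x_j)\le2\sum\log\frac{1+x_j}{2\sqrt{x_j}}=4B.
$$
For the last inequality, the function $4\log\{(1+x)/(2\sqrt x)\}-(x-1-\log x)$ vanishes at $1$ and has derivative $-(1-x)^2/\{x(1+x)\}$. The final assertion follows from Theorem 4.1(b). $\square$

### Proof of Corollary 4.4

If $|\tau(\psi)-\tau(\psi')|>w$, then rejecting $\psi$ when the interval omits $\tau(\psi)$ has both errors at most $\alpha$. Theorem 4.1(b) gives $D(\psi,\psi')>t$, which proves (a).

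For (b) we use a tournament, as in Birgé (2006). Put $t=\log(4k/\alpha)$. Any two points of $\Psi_0$ whose $\tau$-values differ by more than $\omega(t)$ have $D>t$. They therefore admit a GP test with errors at most $\alpha/(4k)$. Run one such test for each of these pairs, and retain the points that lose none.

The retained $\tau$-values lie in an interval of length at most $\omega(t)$, which we widen by $\eta$ at each end. Under $P_{\psi',\gamma}$ the point $\psi'\in\Psi_0$ is discarded with probability at most $\alpha/4$. Under the corresponding $P_{\psi,\gamma}$ this probability is at most $\alpha$. $\square$
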